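\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\one{\mathbf{1}}
\newcommand\bG{\mathbf{G}}
\newcommand\bK{\mathbf{K}}
\newcommand\bM{\mathbf{M}}
\newcommand\bP{\mathbf{P}}
\newcommand\bT{\mathbf{T}}
\newcommand\bV{\mathbf{V}}
\newcommand\bW{\mathbf{W}}
\newcommand\bZ{\mathbf{Z}}
\newcommand\On{\Omega_{n_1,\ldots,n_k}}
\DeclareMathOperator{\diag}{diag}

\title[Exact recovery in $k$-partite graph models]{A Short Proof of the Exact
Recovery Threshold in $k$-partite Graph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

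\begin{document}

\begin{abstract}
We consider $n$ vertices, each carrying one of $k$ real potentials, whose
pairwise differences are observed in Gaussian noise. Z.~Li found the sharp noise
threshold for exact recovery by maximum likelihood, and showed that it is the
same whether or not the community sizes are known. We prove this theorem in
about a page. The likelihood is exactly that of $n$ independent measurements
with an unknown common offset. The highest and lowest potentials force the
fitted offset to be small, after which the estimator simply rounds each
measurement. A second short argument gives both of Li's other sharp thresholds,
for the unweighted $k$-partite graph and for the $k$th roots of unity.
\end{abstract}

\maketitle

\section{Introduction}

Communities in a network are sometimes revealed by the interactions between
them, rather than by those inside them. An electrical network is an example: its
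sites fall into groups of equal potential, and a measurement along a wire gives
only the difference of two potentials. When all measurements are noisy, one asks
how much noise can be tolerated before the maximum likelihood estimator (MLE)
puts some vertex in the wrong group.

This exact recovery problem has a sharp threshold in many models; see
\cite{ABH,AS} for the stochastic block model, \cite{KBG} for hypergraphs, and
\cite{EN,PK} for Gaussian edge weights. Li \cite{Li} determined the threshold
for the electrical model with $k$ communities of unequal sizes, and for two
companion models. The proofs there treat known and unknown sizes separately.
Recovery is proved by summing tail bounds over all competing assignments, each
reached from the truth by recoloring one vertex, or one cycle of vertices, at a
time. Failure is proved by passing to small sets of vertices and splitting the
noise matrix into three parts to extract independent variables. The method is
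extended to more general Gaussian models in \cite{Li2,LY}.

In this paper we give a direct proof of the main theorem of \cite{Li}, stated
below as Theorem \ref{m1}. An identity turns the MLE into the least squares fit
of $n$ independent measurements by $n$ colors and one real offset. The triangle
inequality bounds the offset, and the threshold is then the noise level at which
the largest of $n$ independent errors reaches half the smallest gap between
colors. There is no sum over assignments, no recoloring procedure and no
dependence to estimate, and both sample spaces are handled at once.

The closest precedent for this argument is Gao's work on ranking
\cite[Sections 3.1 and 3.3]{Gao}, which uses the same row sums and also fits an
intercept; see also \cite{CGZ}. There the sum of the unknown values is nearly
fixed by assumption, which rules out a global shift. For the unrestricted MLE
such a shift has to be excluded by proof. We do this with the two extreme
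colors, which also enter one case of \cite[Lemma 4.2]{Li}.

We then obtain both companion thresholds from one proposition. Its threshold is
of the kind found in \cite{AS,EN,Li2}, and our contribution is the brevity of
the proof. From \cite{Li,Li2} we keep the union bound over near and far
assignments, taken up to symmetries of the weights, and from \cite{ABH,KBG,Li}
the exchange of two vertices. Counting entries in the rows of misclassified
vertices replaces the recoloring procedures. The classical reduction of
equicorrelated Gaussian variables to independent ones replaces the splitting of
the noise, or the second moment computation of \cite{PK}. For completeness we
also include the result of \cite{Li} on semi-definite programming (SDP). Its
proof is the usual dual certificate \cite{Ba,BBS,Li}, and we claim no new idea
there.

\section{Main Results}

The statements in this section are those of \cite{Li}, with the same numbers.
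Fix $k\geq2$, a set $R_k=\{c_1,\ldots,c_k\}$ of distinct colors, and a constant
$c>0$. A color assignment is a vector $x\in\Omega:=R_k^{\,n}$, indexed by
$[n]=\{1,\ldots,n\}$. We use two smaller sample spaces:
\begin{enumerate}
\item $\On$, in which the color $c_l$ occurs exactly $n_l$ times for every $l$;
\item $\Omega_{2c/3}$, in which every color occurs at least $2cn/3$ times.
\end{enumerate}
The true assignment is $y\in\On$, where $n_1\geq\cdots\geq n_k\geq cn$. The
noise intensity $\sigma\in\RR$ is deterministic and may depend on $n$, while
$\delta>0$ is an arbitrary constant.

For matrices we put $\langle A,B\rangle=\Re\sum_{i,j}A_{ij}\overline{B_{ij}}$ and
$\|A\|^2=\langle A,A\rangle$, and likewise for vectors. The all-ones vector is
$\one$. An event holds with high probability (w.h.p.) if its probability tends
to $1$ as $n\to\infty$. Assertions about a minimizer apply to every minimizer,
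so it does not matter how ties are broken.

\subsection{Real Weights with Gaussian Perturbation}
Let $R_k\subset\RR$, and let $\bW$ be an $n\times n$ matrix of independent
standard Gaussian variables.

\begin{theorem}\label{m1}
Let $\bG_{ij}(x)=x_i-x_j$, $\bT=\bG(y)+\sigma\bW$ and
$\Delta=\min_{l\neq l'}|c_l-c_{l'}|$. Let $\hat y$ and $\check y$ minimize
$\|\bT-\bG(x)\|$ over $\On$ and over $\Omega$, respectively.
\begin{enumerate}
\item If $\sigma^2<(1-\delta)\dfrac{n\Delta^2}{4\log n}$, then w.h.p.\
$\hat y=y$ and $\check y=y$.
\item If $\sigma^2>(1+\delta)\dfrac{n\Delta^2}{4\log n}$, then w.h.p.\
$\hat y\neq y$ and $\check y\neq y$.
\end{enumerate}
\end{theorem}

The unweighted adjacency matrix determines the communities but not their colors.
Let $C(y)$ be the set of assignments that induce the same partition of $[n]$
as $y$.

\begin{theorem}\label{m2}
Let $\bK_{ij}(x)$ be $1$ if $x_i\neq x_j$ and $0$ otherwise, and let
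$\mathbf R=\bK(y)+\sigma\bW$. Let $\tilde y$ and $\overline y$ minimize
$\|\mathbf R-\bK(x)\|$ over $\Omega_{2c/3}$ and over $\On$, respectively.
\begin{enumerate}
\item If $\sigma^2<(1-\delta)\dfrac{n_k+n_{k-1}}{4\log n}$, then w.h.p.\ both
$\tilde y$ and $\overline y$ lie in $C(y)$.
\item If $\sigma^2>(1+\delta)\dfrac{n_k+n_{k-1}}{4\log n}$, then w.h.p.\ neither
does.
\end{enumerate}
\end{theorem}

\subsection{Complex Weights with Gaussian Perturbation}
Now let the colors be complex numbers of modulus $1$, and put $\bP(x)=xx^*$. Let
$\bW_c$ (GUE) and $\bW_s$ (GOE) be Hermitian matrices with independent entries
on and above the diagonal. All entries of $\bW_s$, and the diagonal entries of
$\bW_c$, are real standard Gaussians. Each other entry of $\bW_c$ has
independent $\mathcal N(0,\frac12)$ real and imaginary parts.

\begin{assumption}\label{ap}
The colors are the $k$th roots of unity, and $n_1=\cdots=n_k=n/k$.
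\end{assumption}

\begin{theorem}\label{m3}
Under Assumption \ref{ap}, let $y^A$ minimize $\|\bP(y)+\sigma\bW_c-\bP(x)\|$
over $\On$.
\begin{enumerate}
\item If $\sigma^2<(1-\delta)\dfrac{n(1-\cos\frac{2\pi}{k})}{2\log n}$, then
w.h.p.\ $y^A$ is a scalar multiple of $y$.
\item If $\sigma^2>(1+\delta)\dfrac{n(1-\cos\frac{2\pi}{k})}{2\log n}$, then
w.h.p.\ it is not.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{m5}
Let $y\in\CC^n$ be any vector with entries of modulus $1$, and let
$\bV=\bP(y)+\sigma\diag(y)\bW_s\diag(y)^*$. If
$|\sigma|<(1-\delta)\sqrt{n/(2\log n)}$, then w.h.p.\ $yy^*$ is the unique
maximizer of $\langle\bV,X\rangle$ among Hermitian matrices $X\succeq0$ with
unit diagonal.
\end{theorem}

Section \ref{s3} contains the proof of Theorem \ref{m1}. Sections \ref{s4} and
\ref{s5} concern the other three theorems and are not needed for it.

\section{Proof of Theorem \ref{m1}}\label{s3}

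We use the following standard facts, which are verified in the appendix.

\begin{lemma}\label{mg}
Let $g_1,\ldots,g_N$ be standard Gaussian variables. As $N\to\infty$, w.h.p.\
$\max_i|g_i|\leq\sqrt{2\log N}$. If they are independent, then
$\max_ig_i/\sqrt{2\log N}\to1$ in probability.
\end{lemma}

The first step is an identity for the objective function.

\begin{lemma}\label{red}
There are independent $\mathcal N(0,\frac{\sigma^2}{2n})$ variables
$\xi_1,\ldots,\xi_n$ and a random variable $\kappa$ such that, for all
$x\in\Omega$,
\[
\|\bT-\bG(x)\|^2=\kappa+2n\min_{t\in\RR}F(x,t),\qquad\text{where}\quad
F(x,t):=\sum_{i=1}^n(y_i+\xi_i-t-x_i)^2 .
\]
\end{lemma}

\begin{proof}
The variables $r_i=\sum_j(\bW_{ij}-\bW_{ji})$ sum to zero, have variance $2n-2$
and pairwise covariance $-2$, and do not involve $\bW_{11}$. So the jointly
Gaussian variables
\[
\xi_i:=\frac{\sigma}{2n}\left(r_i+\sqrt2\,\bW_{11}\right)
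\]
are uncorrelated, hence independent, and have variance $\frac{\sigma^2}{2n}$.
Let $\Pi$ be the orthogonal projection onto $\one^\perp$, so that
$2n\Pi\xi=\sigma r$. With $v=y-x$ we have $\bT-\bG(x)=\bG(v)+\sigma\bW$ and
\[
\|\bG(v)\|^2=2n\|\Pi v\|^2,\qquad
\sigma\langle\bW,\bG(v)\rangle=\sigma\langle r,v\rangle
=2n\langle\Pi\xi,\Pi v\rangle .
\]
Therefore $\|\bT-\bG(x)\|^2=\kappa+2n\|\Pi(v+\xi)\|^2$ with
$\kappa=\sigma^2\|\bW\|^2-2n\|\Pi\xi\|^2$. Finally,
$\|\Pi(v+\xi)\|=\min_t\|v+\xi-t\one\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{m1}(1)]
By Lemma \ref{mg} and the bound on $\sigma$, w.h.p.\
$\max_i|\xi_i|\leq\sqrt{1-\delta}\,\Delta/2$. Also
$\mathbb E\|\xi\|^2/n=\frac{\sigma^2}{2n}\to0$. So by Markov's inequality, w.h.p.
\begin{equation}\label{good}
\max_i|\xi_i|+\frac{2\|\xi\|}{\sqrt{cn}}<\frac\Delta2 .
\end{equation}
Assume \eqref{good}, and let $(x,t)$ minimize $F$ on $\Omega\times\RR$. Since
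$F(x,t)\leq F(y,0)=\|\xi\|^2$, the triangle inequality gives
$\|x-y+t\one\|\leq2\|\xi\|$.

Now $x_i-y_i\geq0$ wherever $y_i$ is the lowest color, and $x_i-y_i\leq0$
wherever $y_i$ is the highest. Whatever the sign of $t$, at least $cn$ vertices
therefore satisfy $|x_i-y_i+t|\geq|t|$. Hence
\[
|t|\sqrt{cn}\leq\|x-y+t\one\|\leq2\|\xi\| .
\]
By \eqref{good}, $|\xi_i-t|<\Delta/2$ for every $i$, so $y_i$ is the unique color
nearest to $y_i+\xi_i-t$. As $x$ minimizes $F(\cdot,t)$, this forces $x=y$. By
Lemma \ref{red}, $y$ is the unique minimizer of $\|\bT-\bG(\cdot)\|$ over
$\Omega$, and so also over the subset $\On$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{m1}(2)]
Take colors $a$ and $b=a+\Delta$. Each occurs at least $cn$ times in $y$, and
$\log(cn)\sim\log n$. By Lemma \ref{mg} and the bound on $\sigma$, w.h.p.\ there
are vertices $i,j$ with
\[
y_i=a,\quad\xi_i>\Delta/2,\qquad y_j=b,\quad\xi_j<-\Delta/2 .
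\]
Exchanging their colors gives $x\in\On\subset\Omega$ such that, for every $t$,
\[
F(x,t)-F(y,t)=2\Delta(\Delta-\xi_i+\xi_j)<0 .
\]
By Lemma \ref{red}, $y$ is a minimizer in neither sample space.
\end{proof}

Note that $k$ plays no role in this proof. After rescaling to $\Delta=1$, it
applies to any set of colors varying with $n$, provided that the two extreme
colors in part (1), and some closest pair of colors in part (2), each occur at
least $cn$ times.

\section{Proof of Theorem \ref{m2}}\label{s4}

We allow general weights, so that the same argument gives Theorem \ref{m3}. Fix
a Hermitian matrix $(\phi(a,b))_{a,b\in R_k}$ with distinct rows, and put
\[
\bM_{ij}(x)=\phi(x_i,x_j),\qquad
D=\min_{a\neq b}\sum_{j=1}^n|\phi(a,y_j)-\phi(b,y_j)|^2 .
\]
Let $\mathcal E$ be a real vector space of $n\times n$ matrices containing every
$\bM(x)$. Let $\bZ$ be standard Gaussian in $\mathcal E$, meaning that
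$\langle\bZ,A\rangle\sim\mathcal N(0,\|A\|^2)$ for all $A\in\mathcal E$.

\begin{proposition}\label{gen}
Let $\On\subseteq\mathcal S\subseteq\Omega$, and let $z$ minimize
$\|\bM(y)+\sigma\bZ-\bM(x)\|^2$ over $x\in\mathcal S$.
\begin{enumerate}
\item If $\sigma^2<(1-\delta)D/(4\log n)$, then w.h.p.\ $\bM(z)=\bM(y)$.
\item If $\sigma^2>(1+\delta)D/(4\log n)$, then w.h.p.\ $\bM(z)\neq\bM(y)$.
\end{enumerate}
\end{proposition}

The case $\sigma=0$ is trivial and $-\bZ$ has the law of $\bZ$, so assume
$\sigma>0$. Write $L(x)=\|\bM(x)-\bM(y)\|^2$. The objective at $x$ minus the
objective at $y$ is
\begin{equation}\label{diff}
L(x)-2\sigma\langle\bZ,\bM(x)-\bM(y)\rangle .
\end{equation}
Let $\gamma$ and $\Gamma$ be the smallest and largest nonzero values of
$|\phi(a,b)-\phi(a',b')|^2$. Then $\gamma cn\leq D\leq\Gamma n$. Let $d(x)$ be
the number of vertices at which $x$ and $y$ differ.

\begin{lemma}\label{near}
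Let $\eta\in(0,1)$ and $\epsilon=\eta\gamma^2c^2/(\Gamma k^2)$. If
$L(x)<\epsilon n^2$, then there is $x'\in\Omega$ with $\bM(x')=\bM(x)$ and
$L(x)\geq2(1-\eta)D\,d(x')$.
\end{lemma}

\begin{proof}
Put $m=cn/k$, so that $L(x)<\eta\gamma^2m^2/\Gamma\leq\gamma m^2$. For each color
$a$, the pigeonhole principle gives a set $S_a$ of at least $m$ vertices on which
$y$ equals $a$ and $x$ takes a single value $\pi(a)$. Then
$\phi(\pi(a),\pi(b))=\phi(a,b)$ for all $a,b$, since otherwise the block
$S_a\times S_b$ would contribute at least $\gamma m^2$ to $L(x)$. The rows of
$\phi$ are distinct, so $\pi$ is injective, hence a permutation. The assignment
$x'_i=\pi^{-1}(x_i)$ satisfies $\bM(x')=\bM(x)$ and agrees with $y$ on every
$S_a$.

Let $E=\{i:x'_i\neq y_i\}$ and $d=|E|$. For $i\in E$, some color $b$ has
$\phi(x'_i,b)\neq\phi(y_i,b)$, so $\{i\}\times S_b$ contributes at least
$\gamma m$ to $L(x)$. Thus $d\leq L(x)/(\gamma m)$, which gives
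$\Gamma d\leq\eta\gamma m\leq\eta D$. Keeping only the blocks $E\times E^c$ and
$E^c\times E$, we obtain
\[
L(x)\geq2\sum_{i\in E}\sum_{j\notin E}|\phi(x'_i,y_j)-\phi(y_i,y_j)|^2
\geq2d(D-\Gamma d)\geq2(1-\eta)Dd.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{gen}(1)]
The probability that \eqref{diff} is nonpositive is at most
\[
e^{-L(x)/(8\sigma^2)}\leq n^{-L(x)/(2(1-\delta)D)} .
\]
We sum this over the distinct matrices $\bM(x)\neq\bM(y)$. Apply Lemma
\ref{near} with $\eta=\delta/2$, noting that
$\frac{1-\eta}{1-\delta}\geq1+\eta$ and that at most $(kn)^d$ assignments have
$d(x')=d$. The terms with $L(x)<\epsilon n^2$, and the at most $k^n$ remaining
terms, give
\[
\Pr\big(\bM(z)\neq\bM(y)\big)\leq\sum_{d\geq1}(kn)^dn^{-(1+\eta)d}
+k^nn^{-\epsilon n/(2\Gamma)}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{gen}(2)]
Let the colors $a,b$ attain $D$, and let $A,B$ be their communities under $y$.
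For $i\in A\cup B$, let $u_i$ be the change in $\bM(y)$ when $i$ alone receives
the other of these two colors, and put $X_i=\langle\bZ,u_i\rangle$. The matrix
$u_i$ has bounded entries and is supported on row $i$ and column $i$. We have
\[
\|u_i\|^2=2D+O(1),\qquad\langle u_i,u_j\rangle=O(1)\quad(i\neq j),
\]
with constants depending only on $\phi$.

Permuting $A$ preserves $y$, so $\|u_i-u_j\|^2$ has the same value
$2s^2=4D+O(1)$ for all distinct $i,j\in A$. Fix $p\in A$, and let the $g_i$ be
independent standard Gaussians. The centered Gaussian vectors
$(X_i-X_p)_{i\in A\setminus\{p\}}$ and $(sg_i-sg_p)_{i\in A\setminus\{p\}}$ both
have variances $2s^2$ and, by polarization, covariances $s^2$. So they have the
same law. Since $X_p/s$ and $g_p$ have bounded variance, Lemma \ref{mg} gives
\begin{equation}\label{max}
\max_{i\in A}X_i=(2+o(1))\sqrt{D\log n},
\end{equation}
where $o(1)$ tends to $0$ in probability. The same holds for $B$.

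For $i\in A$ and $j\in B$, let $y^{(ij)}\in\On$ be obtained by exchanging their
colors. Then
\[
\bM(y^{(ij)})-\bM(y)=u_i+u_j+w_{ij},
\]
where the matrix $w_{ij}$ has bounded entries and vanishes outside the positions
$(i,j)$ and $(j,i)$. Hence $L(y^{(ij)})=4D+O(1)$, and by Lemma \ref{mg}, w.h.p.\
$\max_{i,j}|\langle\bZ,w_{ij}\rangle|=O(\sqrt{\log n})$. Choose $i$ and $j$
attaining the maxima in \eqref{max} for $A$ and $B$. W.h.p.\ the value of
\eqref{diff} at $y^{(ij)}$ is
\[
4D+O(1)-(8+o(1))\,\sigma\sqrt{D\log n}
\leq4D\left(1-\sqrt{1+\delta}+o(1)\right)<0 .
\]
So no $x$ with $\bM(x)=\bM(y)$ is a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{m2}]
Take $\phi(a,b)=1$ for $a\neq b$ and $\phi(a,a)=0$, with
$\mathcal E=\RR^{n\times n}$ and $\bZ=\bW$. Rows $a$ and $b$ of $\phi$ differ
exactly in columns $a$ and $b$, so $D=n_k+n_{k-1}$. Moreover $\bK(x)=\bK(y)$ if
and only if $x\in C(y)$. Apply Proposition \ref{gen} with
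$\mathcal S=\Omega_{2c/3}$ and with $\mathcal S=\On$.
\end{proof}

The choice $\mathcal S=\Omega$ is also allowed, so the restriction to
$\Omega_{2c/3}$ can be dropped.

\section{Complex Weights with Gaussian Perturbation}\label{s5}

\subsection{GUE perturbation}

\begin{proof}[Proof of Theorem \ref{m3}]
Let $\mathcal E$ be the space of Hermitian matrices. For $A\in\mathcal E$, the
centered Gaussian variable $\langle\bW_c,A\rangle$ has variance
$\sum_iA_{ii}^2+2\sum_{i<j}|A_{ij}|^2=\|A\|^2$. So Proposition \ref{gen} applies
with $\bZ=\bW_c$ and $\phi(a,b)=a\overline b$. Here
$D=n\min_{a\neq b}|a-b|^2=2n(1-\cos\frac{2\pi}k)$, and $\bP(x)=\bP(y)$ if and
only if $x$ is a scalar multiple of $y$.
\end{proof}

The equality of the community sizes was not used.

\subsection{Semi-definite programming and GOE perturbation}
Here we need one published fact: there is an absolute constant $C$ such that
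w.h.p.\ the operator norm of $\bW_s$ is at most $C\sqrt n$
\cite[Corollary 4.4.8]{Ve}.

\begin{proof}[Proof of Theorem \ref{m5}]
Conjugation by $\diag(y)$ preserves the feasible set and the inner product, so
we may assume $y=\one$. Put $J=\one\one^*$ and
\[
S=\diag(\bV\one)-\bV=nI-J+\sigma\big(\diag(\bW_s\one)-\bW_s\big).
\]
Then $S\one=0$, and $\langle\bV,J-X\rangle=\langle S,X\rangle$ whenever $X$ has
unit diagonal. The entries of $\bW_s\one$ are $\mathcal N(0,n)$. So by Lemma
\ref{mg}, w.h.p.\ all unit vectors $v\perp\one$ satisfy
\[
v^*Sv\geq n-|\sigma|\left(\sqrt{2n\log n}+C\sqrt n\right)\geq(\delta-o(1))n>0 .
\]
On this event $\langle S,X\rangle\geq0$ for every feasible $X$. Equality forces
the range of $X$ into $\ker S=\CC\one$, and then $X=J$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{mg}}

For $s>0$,
\[
\frac{e^{-(s+1)^2/2}}{\sqrt{2\pi}}\leq\Pr(g_1>s)\leq
\frac{e^{-s^2/2}}{s\sqrt{2\pi}} .
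\]
The lower bound integrates the density over $[s,s+1]$, and the upper bound is
$\mathbb E[g_1;g_1>s]/s$. The upper bound gives
$\Pr(\max_i|g_i|>\sqrt{2\log N})\leq(\pi\log N)^{-1/2}\to0$. For fixed
$\theta\in(0,1)$ and $s=\theta\sqrt{2\log N}$, the lower bound is
$N^{-\theta^2-o(1)}$. For independent variables it follows that
$\Pr(\max_ig_i\leq s)\leq\exp(-N^{1-\theta^2-o(1)})\to0$. \qed

\end{document}
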